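# The Delta Test: When Feature Selection and Inference Can Share a Sample

Claude

*Autonomous unpublished manuscript*

***Abstract*— Selecting variables and then analysing the same data normally invalidates confidence intervals and cross-validated error estimates. This paper shows that selection by the Delta test, half the leave-one-out error of the first-nearest-neighbour estimator, is an exception. Suppose that a fixed number of inputs have a joint density, and that the output is noisy and has a finite fourth moment. Then every asymptotically linear statistic keeps its usual normal limit conditionally on the subset which minimises the Delta test. No sample splitting, randomisation or correction is needed. Now take $M$ samples and $K$ candidate subsets of at most $s$ variables, one of them sufficient. For bounded, Lipschitz-regular problems and bounded influence functions, the conclusion holds uniformly if $\log K=o(M^{\min(1/3,\,2/s)})$. This condition is sharp for every fixed $s$. Beyond it, the coverage of a least squares interval can tend to zero.**

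## I. Introduction

Feature selection is rarely the last step of an analysis. A model is fitted to the chosen variables, and its coefficients or its error are reported. Eirola et al. [1] recommend the Delta test [2] as a preprocessing step of this kind, and study its expectation. In their experiments, each chosen subset is assessed by the leave-one-out error of a kernel model on the data which were used to choose it.

In general, such reuse is unsafe [3], [4]. If least squares picks one of $K$ independent irrelevant variables, the usual 95% interval for its coefficient has limiting coverage $0.95^K$. The known remedies [5] split the sample [6], widen the intervals [7], condition on the selection event [8], or randomise the selection [9], [10]. Uncorrected intervals are known to be valid when the selection is essentially constant [11], or carries little information about the data [12], [13]. Neither need be true of the Delta test, whose choice can be spread over exponentially many subsets.

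This paper shows that the reuse is nevertheless asymptotically valid for the Delta test, and determines how large the search can be.

- For a fixed distribution with an input density, a noisy output and a finite fourth moment, the search over all subsets needs no correction (Theorem 1).
- For bounded, Lipschitz-regular problems with a sufficient candidate, and for bounded influence functions, this holds uniformly if $\log K=o(M^{\min(1/3,2/s)})$ (Theorem 2). The inputs may be dependent and their effects arbitrarily weak.
- That growth condition is also necessary (Theorem 3).
- If nearly sufficient candidates are admitted, no rule with the accuracy of the Delta test can improve the exponent $1/3$ (Theorem 4).

The first two results also cover stepwise searches with a bounded number of rounds, under a condition which excludes ties between different regression functions.

The closest earlier results concern a single nearest neighbour statistic. Such statistics can have no power against local parametric alternatives [14], [15]. Zhang [16] shows that Chatterjee's and Spearman's correlations are asymptotically independent when the two variables are independent. Normal limits are given in [17], [18], and a bias bound like that in Lemma 2 is given in [19]. Here the low local power is put to use, for the exact minimiser of many dependent statistics and in the presence of a signal.

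Section II defines the problem, and Section III proves the two validity theorems. Section IV applies them to least squares and kernel models. Section V contains the two converse results.

## II. Problem Definition: Inference after Variable Selection

### A. The Delta Test and Search Schemes

Let $\xi_i=(X_i,Y_i)$, $1\le i\le M$, be independent copies of $\xi=(X,Y)\in\mathbb R^d\times\mathbb R$, with $M\ge3$. Let $\mathcal F$ be a family of at least two and at most $K$ non-empty subsets of the variables, each of size at most $s$. Put $L=\log(2K)$.

For $S\in\mathcal F$, the subvector $X^S$ is assumed to have a density. Denote by $N_S(i)$ and $N'_S(i)$ the first and second Euclidean nearest neighbours of point $i$ in these coordinates. The Delta test is

$$\delta(S)=\frac{Q_S}{2M},\qquad Q_S=\sum_{i=1}^M\big(Y_i-Y_{N_S(i)}\big)^2 .$$

Write $f=\mathrm E[Y\mid X]$, $v=\mathrm{Var}(Y\mid X)$, and

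$$m_S=\mathrm E[Y\mid X^S],\quad b_S=\mathrm E[Y^2\mid X^S],\quad \rho_S=Y-m_S,\quad R_S=\mathrm E\rho_S^2 .$$

A subset is *sufficient* if $m_S=f$.

A *search* has $r$ rounds. In round $k$, a non-empty shortlist $\mathcal G_k\subset\mathcal F$ is formed as a fixed function of the previous winners. The winner $S_k$ minimises $\delta$ on $\mathcal G_k$, with ties broken arbitrarily. A possible sequence of winners is a *path* $\pi$, and the realised path is $\hat\pi$. The selected subset is any member of $\mathcal F$ determined by $\hat\pi$. The *exhaustive* search has $r=1$ and $\mathcal G_1=\mathcal F$.

Let $R_{\mathcal G}=\min_{S\in\mathcal G}R_S$. The condition on the search is that, for some $\Lambda,e\ge0$, every shortlist $\mathcal G$ satisfies

$$\|m_S-m_T\|_2^2\le\Lambda\,(R_S+R_T-2R_{\mathcal G})+e\qquad(S,T\in\mathcal G).\tag{1}$$

If $I$ is the union of the members of $\mathcal G$, then $\|m_S-m_I\|_2^2=R_S-R_I$. Hence (1) holds with $\Lambda=2$ and $e=4\max_{\mathcal G}(R_{\mathcal G}-R_I)$. In particular, *it holds with $e=0$ if every shortlist contains its own union or a sufficient subset*. This includes the exhaustive search over all non-empty subsets.

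### B. Reusing the Sample

To each path attach an influence function $\psi_\pi$ with $\mathrm E\psi_\pi(\xi)=0$ and $\mathrm E\psi_\pi(\xi)^2=1$. Put

$$Z_\pi=M^{-1/2}\sum_i\psi_\pi(\xi_i).$$

This is the leading term of the standardised error of an asymptotically linear estimator in the model which $\pi$ selects. With $\Phi$ the standard normal distribution function, the distortion caused by selection is

$$\mathcal D=\mathcal D(Z)=\sum_\pi \mathrm P(\hat\pi=\pi)\,\sup_t\big|\mathrm P(Z_\pi\le t\mid\hat\pi=\pi)-\Phi(t)\big|.$$

If $\mathcal D\to0$, the usual intervals have the nominal limiting coverage. Moreover, their coverage conditional on the whole path tends to the nominal level in probability.

Remainder terms do not matter, because any other statistics $Z'_\pi$ satisfy

$$\mathcal D(Z')\le\mathcal D(Z)+t+\mathrm P\big(|Z'_{\hat\pi}-Z_{\hat\pi}|>t\big)\qquad(t>0).\tag{2}$$

For the uniform results, a problem is called *regular* with constant $\lambda$ if $|Y|\le\lambda$, $v\ge1/\lambda$, and the following hold for all $S,T\in\mathcal F$:

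- $X^S$ takes values in $[-1,1]^S$, where its density is $\lambda$-Lipschitz and at least $1/\lambda$;
- $X^{S\cup T}$ has a density bounded by $\lambda$;
- $m_S$ and $b_S$ are $\lambda$-Lipschitz functions of $X^S$.

## III. Theoretical Considerations

The fluctuation of $Q_S$ has two parts. One behaves as a sum of squared residuals, and nearly cancels between competitive subsets. The other includes products of noise terms at neighbouring points. It can decide the winner, but it is almost unrelated to sample averages. Six lemmas make this precise, and the main results follow from them.

In Sections III-A and III-B the output is bounded, and may be any bounded function of $\xi$. The positive constants $C,c$, and those implied by $O(\cdot)$, depend only on $s$, $r$, this bound, and $\lambda,\Lambda$ where those are assumed.

### A. Analysis of the Delta Test

Given $S$ and $T$, join each point to its two nearest neighbours with respect to each subset. Call $F=\sum_iF_i$ a *local sum of size $b$* if $|F_i|\le b$ and $F_i$ is determined by the observations and neighbour relations within two steps of $i$ in this graph.

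*Lemma 1:* The degrees of the graph are bounded by a constant depending only on $s$. For any $n$ local sums of size $b$, possibly on different graphs,

$$\mathrm E\max(F-\mathrm EF)^2\le Cb^2M\log(2n),\qquad \mathrm{Var}(\max F)\le Cb^2M .$$

*Proof:* Following Stone [20], cover the space by boundedly many cones of angular diameter below $60^\circ$, with apex at a data point. In each cone, only the two points closest to the apex can have it among their two nearest neighbours. This bounds the degrees.

Replacing one observation therefore alters at most $C$ neighbour relations, and at most $C$ terms of each sum. So each $F$, and their maximum, changes by at most $Cb$. McDiarmid's inequality [21] and a union bound give the claims. ∎

Two quantities describe the graphs. With $N=N_S(1)$ and $N'=N'_S(1)$, let

$$\omega=\max_S\Big\{d_{\rm TV}(X_N^S,X_1^S)+\sum_{h\in\{m_S,b_S\}}\ \sum_{j\in\{N,N'\}}\mathrm E\big|h(X_j^S)-h(X_1^S)\big|\Big\},$$

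where $d_{\rm TV}$ is the total variation distance between the laws. With $v_i=v(X_i)$ and $\chi_S(i,j)=\mathbf 1\{N_S(i)=j\}+\mathbf 1\{N_S(j)=i\}$, let

$$\tau=\min_{S\ne T}\frac1M\,\mathrm E\sum_{i<j}v_iv_j\big(\chi_S(i,j)-\chi_T(i,j)\big)^2 .$$

*Lemma 2:* (a) For a fixed distribution in which $X$ has a density, $\omega\to0$, $\mathrm E\delta(S)\to R_S$ and $\liminf\tau\ge(\mathrm Ev)^2$.

(b) For a regular problem, $\omega\le CM^{-1/s}$ and $|\mathrm E\delta(S)-R_S|\le CM^{-2/s}$. Also $\tau\ge c$ when $M\ge C$.

*Proof:* Fix $S$ of size $n$ and omit it from the notation for now. Let $\mu$ and $p$ be the law and density of $X^S$. Given all the $X_i^S$, the observations are independent with their usual conditional laws. With $u=b-m^2$, this gives

$$2(\mathrm E\delta-R)=\mathrm E[u(X_N)-u(X_1)]+\mathrm E\big(m(X_N)-m(X_1)\big)^2.\tag{3}$$

The pair $(X_1,X_N)$ has density $J(x,x')p(x)p(x')$, where $\mathbb B$ denotes a ball and

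$$J(x,x')=(M-1)\big(1-\mu(\mathbb B(x,|x-x'|))\big)^{M-2}.$$

In case (a), the degree bound gives $\mathrm E|h(X_j)|\le C\,\mathrm E|h(X_1)|$ for $j\in\{N,N'\}$. Approximation by continuous functions then shows that $\mathrm E|h(X_j)-h(X_1)|\to0$ for every bounded measurable $h$. This settles (3) and the double sum in $\omega$.

At a Lebesgue point $x'$ with $p(x')>0$, substitute $x=x'+M^{-1/n}z$, first for bounded $z$. With $V_n$ the volume of the unit ball,

$$\liminf_M\int J(x,x')p(x)\,dx\ge\int p(x')e^{-p(x')V_n|z|^n}dz=1 .$$

The integral on the left is the density of $X_N$ relative to $\mu$. By Scheffé's argument, $d_{\rm TV}\to0$.

In case (b), $\mu(\mathbb B(x,t))\ge ct^n$ for $x$ in the cube and $t\le2\sqrt n$. Hence $\mathrm E|X_1-X_{N'}|^2\le CM^{-2/n}$. For $|z|=t$, with $p$ extended by zero,

$$\int\big|\mu(\mathbb B(x,t))-\mu(\mathbb B(x+z,t))\big|\,dx\le V_nt^n\|p(\cdot+z)-p\|_1\le Ct^{n+1}.$$

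The mean value theorem now gives, for $l=0,1$,

$$\begin{aligned}&\iint|x-x'|^l\,|J(x,x')-J(x',x)|\,p(x)p(x')\,dx\,dx'\\&\qquad\le CM^2\int_0^\infty t^{l+2n}e^{-cMt^n}dt\le CM^{-(l+1)/n}.\end{aligned}$$

The case $l=0$ bounds $d_{\rm TV}$. The case $l=1$ bounds the first term of (3), since $u(x')-u(x)$ is antisymmetric and at most $C|x-x'|$ in size. The other terms are bounded by the Lipschitz conditions.

It remains to bound $\tau$. By symmetry, assume that some variable $l$ belongs to $T\setminus S$. The expression being minimised is at least

$$\mathrm E\big[v_1v_N\mathbf 1\{\chi_T(1,N)=0\}\big].$$

If $\chi_T(1,N)>0$, then either the two points differ by at most $t$ in coordinate $l$, or they form a $T$-edge longer than $t$. Given all the $X_i^S$, their $l$th coordinates are independent. Thus

$$\mathrm P(\chi_T(1,N)>0)\le\mathrm E\sup_z\mathrm P\big(|X^{(l)}-z|\le t\mid X^S\big)+2\,\mathrm P\big(|X_1^T-X^T_{N_T(1)}|>t\big).$$

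In case (a), this vanishes as $M\to\infty$ and then $t\to0$. Also $\mathrm E[v_1v_N]\to\mathrm E[\mathrm E(v\mid X^S)^2]\ge(\mathrm Ev)^2$. In case (b), it is at most $2\lambda^2t+Ct^{-2}M^{-2/s}$, and $v_1v_N\ge\lambda^{-2}$. ∎

Let $Q_T^{-i}$ be $Q_T$ recomputed after deleting observation $i$. For $|\psi|\le B$, put

$$\Gamma(\psi,T)=\sum_i\psi(\xi_i)\,(Q_T-Q_T^{-i}).$$

*Lemma 3:* $\Gamma(\psi,T)$ is a local sum of size $CB$, and

$$M^{-1}\mathrm E\,\Gamma(\psi,T)=2\,\mathrm E[\psi\rho_T^2]+O(B\omega).$$

*Proof:* Omit $T$. Deleting a point sends those which had it as nearest neighbour to their second neighbours. So

$$Q-Q^{-i}=(Y_i-Y_{N(i)})^2+\sum_{j:N(j)=i}\big[(Y_j-Y_i)^2-(Y_j-Y_{N'(j)})^2\big].$$

This proves locality, and shows that $M^{-1}\mathrm E\Gamma$ equals

$$\mathrm E\big[\psi(\xi_1)(Y_1-Y_N)^2\big]+\mathrm E\big[\psi(\xi_N)\{(Y_1-Y_N)^2-(Y_1-Y_{N'})^2\}\big].$$

Condition on all the $X_i^T$. In the first term, integrating out $Y_N$ gives $Y_1^2-2Y_1m(X_N)+b(X_N)$. Replacing $X_N$ by $X_1$ turns the term into $\mathrm E[\psi(\rho^2+u)]$, where $u=b-m^2$.

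In the second term, integrating out $Y_1$ and $Y_{N'}$ gives

$$Y_N^2-2m(X_1)Y_N+2m(X_1)m(X_{N'})-b(X_{N'}).$$

Replace $X_1$ and $X_{N'}$ by $X_N$, and then the law of $\xi_N$ by that of $\xi$. The term becomes $\mathrm E[\psi(\rho^2-u)]$. Each replacement costs $O(B\omega)$. ∎

### B. Analysis of the Search

The search is compared with a *soft search*, which is only a device for the proof. It is the exponential mechanism of [22], and similar smoothing is used in [23].

Fix $0<\beta\le1$ and deterministic offsets $o_S$, and put $q_S=Q_S+o_S$. The offsets are zero except in Theorem 1. In each round, draw the winner $\tilde S_k$ from the shortlist with probabilities proportional to $e^{-\beta q_S}$. Let $\tilde\pi$ be the resulting path, and $w_\pi(q)$ its distribution given the data.

For each round, also draw a *rival* $\tilde T_k$ from the same distribution as $\tilde S_k$, using independent randomness. Rivals do not affect the path. Put $a_k=\mathrm P(\tilde S_k\ne\tilde T_k)$.

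By Markov's inequality, with probability at least $1-3\sum_ka_k$ every winner has weight above $2/3$ in its round. On that event,

$$q_T-q_{\tilde S_k}>\beta^{-1}\log2\quad\text{for all }k\text{ and all }T\in\mathcal G_k\setminus\{\tilde S_k\}.\tag{4}$$

If $w^{(k)}$ denotes the distribution in round $k$ along $\pi$, then

$$w_\pi(q-\Delta)=w_\pi(q)\prod_k\Big(\sum_Tw_T^{(k)}e^{\beta(\Delta_T-\Delta_{S_k})}\Big)^{-1}.$$

For $|\Delta_S|\le C$ and $|u_\pi|\le b$, Taylor expansion therefore gives

$$\sum_\pi u_\pi\big(w_\pi(q)-w_\pi(q-\Delta)\big)=\beta\sum_k\tilde{\mathrm E}\big[u_{\tilde\pi}(\Delta_{\tilde T_k}-\Delta_{\tilde S_k})\big]+O(b\beta^2),\tag{5}$$

where $\tilde{\mathrm E}$ is expectation given the data.

The next lemma is used to show that winner and rival usually coincide. It is a discrete version of the overlap identity for spin glasses [24]. Let $\varepsilon_i=Y_i-f(X_i)$ and $U_S=\sum_i\varepsilon_i\varepsilon_{N_S(i)}$, a local sum with mean zero.

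*Lemma 4:* Let $\nu=C_s\mathrm EY^4$, for a suitable $C_s$ depending only on $s$. Then $\mathrm EU_S^2\le\nu M$, and

$$\tau a_k\le\frac{\mathrm EU_{\tilde S_k}}{\beta M}+\nu\sum_{l<k}a_l+C\big(\beta+\sqrt{L/M}\big).$$

*Proof:* Stop the search after round $k$. Let $Q_T^{[i]}$ be $Q_T$ with $Y_i$ replaced by $f(X_i)$, and define the local sum

$$H(S,T)=\sum_i\varepsilon_i\varepsilon_{N_S(i)}\big(Q_T-Q_T^{[i]}\big).$$

Given all inputs and all other outputs, $\varepsilon_i$ has mean zero. Hence $\mathrm E[\varepsilon_i\varepsilon_{N_S(i)}w_\pi(Q^{[i]}+o)]=0$. Applying (5) for each $i$ gives

$$\mathrm EU_{\tilde S_k}=\beta\sum_{l\le k}\mathrm E\big[H(\tilde S_k,\tilde T_l)-H(\tilde S_k,\tilde S_l)\big]+O(\beta^2M).$$

By Lemma 1, replacing $H(S,T)$ by its mean $h(S,T)$ costs $O(\beta\sqrt{ML})$.

For $i\ne j$, only terms of $Q_T$ containing both $Y_i$ and $Y_j$ contribute to $\mathrm E[\varepsilon_i\varepsilon_jQ_T\mid X_1,\dots,X_M]$. Each contributes $-2v_iv_j$. Therefore

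$$h(S,T)=-2\,\mathrm E\sum_{i<j}v_iv_j\,\chi_S(i,j)\chi_T(i,j).$$

The degree bound and $\mathrm Ev^2\le\mathrm EY^4$ give $-\nu M\le h\le0$. Thus $\mathrm EU_S^2=-h(S,S)/2\le\nu M$, and each term with $l<k$ is at least $-\nu Ma_l$.

Since $\tilde S_k$ and $\tilde T_k$ are exchangeable, the term with $l=k$ is

$$\mathrm E\big[h(\tilde S_k,\tilde T_k)-\tfrac12h(\tilde S_k,\tilde S_k)-\tfrac12h(\tilde T_k,\tilde T_k)\big]\ge\tau Ma_k .$$

Dividing by $\beta M$ proves the lemma. ∎

Call $g$ a *test function* if $|g|\le2$, $|g'|\le2$ and $g'$ is 2-Lipschitz. Define $\gamma(\pi,S,T)=\mathrm E[\psi_\pi(\rho_T^2-\rho_S^2)]$. If $|\psi_\pi|\le B$, the Cauchy–Schwarz inequality gives

$$|\gamma(\pi,S,T)|\le2B\|Y\|_2\,\|m_S-m_T\|_2.\tag{6}$$

*Lemma 5:* If $|\psi_\pi|\le B$ and the $g_\pi$ are test functions, then

$$\begin{aligned}\mathrm E\big[Z_{\tilde\pi}g_{\tilde\pi}(Z_{\tilde\pi})-g'_{\tilde\pi}(Z_{\tilde\pi})\big]={}&2\beta\sqrt M\sum_k\mathrm E\big[g_{\tilde\pi}(Z_{\tilde\pi})\,\gamma(\tilde\pi,\tilde S_k,\tilde T_k)\big]\\&+O\Big(B\big[\beta\sqrt M\,\omega+\beta\sqrt L+\beta^2\sqrt M+M^{-1/2}\big]\Big).\end{aligned}\tag{7}$$

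*Proof:* The weights $w_\pi^{-i}=w_\pi(Q^{-i}+o)$ and the sums $Z_\pi^{-i}=Z_\pi-M^{-1/2}\psi_\pi(\xi_i)$ are independent of $\xi_i$. Since $\psi_\pi$ has mean zero, $\mathrm E[Z_{\tilde\pi}g_{\tilde\pi}(Z_{\tilde\pi})]$ equals

$$\begin{aligned}&M^{-1/2}\sum_{i,\pi}\mathrm E\big[\psi_\pi(\xi_i)\,w_\pi^{-i}\big(g_\pi(Z_\pi)-g_\pi(Z_\pi^{-i})\big)\big]\\&\quad+M^{-1/2}\sum_{i,\pi}\mathrm E\big[\psi_\pi(\xi_i)\,g_\pi(Z_\pi)\big(w_\pi-w_\pi^{-i}\big)\big].\end{aligned}$$

As $\mathrm E\psi_\pi^2=1$ and $\mathrm E|\psi_\pi|^3\le B$, the first sum is

$$M^{-1}\sum_{i,\pi}\mathrm E\big[w_\pi^{-i}g_\pi'(Z_\pi^{-i})\big]+O(B/\sqrt M)=\mathrm Eg'_{\tilde\pi}(Z_{\tilde\pi})+O(\beta+B/\sqrt M).$$

By (5), the second sum is

$$\frac{\beta}{\sqrt M}\sum_k\mathrm E\Big[g_{\tilde\pi}(Z_{\tilde\pi})\big(\Gamma(\psi_{\tilde\pi},\tilde T_k)-\Gamma(\psi_{\tilde\pi},\tilde S_k)\big)\Big]+O(B\beta^2\sqrt M).$$

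There are at most $K^{r+1}$ sums $\Gamma(\psi_\pi,T)$. By Lemma 1, replacing them by their means costs $O(B\beta\sqrt L)$. Lemma 3 evaluates the means. ∎

*Lemma 6:* If the left side of (7) is at most $\eta$ for all choices of test functions, then $\mathcal D\le\sqrt\eta+2\,\mathrm P(\tilde\pi\ne\hat\pi)$.

*Proof:* The Wasserstein distance of a variable $Z$ from the standard normal law is at most the supremum of $\mathrm E[Zg(Z)-g'(Z)]$ over test functions. Its Kolmogorov distance is at most the square root of its Wasserstein distance [25, Thm. 3.1 and Prop. 1.2].

Apply these facts conditionally on each event $\tilde\pi=\pi$, choosing $g_\pi$ separately. By Jensen's inequality, the distortion of the soft search is at most $\sqrt\eta$. Changing $\tilde\pi$ to $\hat\pi$ changes the term for $\pi$ by at most $\mathrm P(\hat\pi=\pi\ne\tilde\pi)+\mathrm P(\tilde\pi=\pi\ne\hat\pi)$. Sum over $\pi$. ∎

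### C. Validity after Selection

*Theorem 1:* Fix a distribution in which $X$ has a density, $\mathrm EY^4<\infty$ and $\mathrm Ev>0$. Fix a search satisfying (1) with $e=0$, such as the exhaustive search over all non-empty subsets. Then $\mathcal D\to0$ for any influence functions. These may depend on $M$ if their squares are uniformly integrable.

*Proof:* There are finitely many paths. By truncating and restandardising, and using (2), it suffices to treat $|\psi_\pi|\le B$.

Fix $A\ge1$ and $t\ge1$. Let $Y^\circ$ be $Y$ clipped to $[-t,t]$, and mark quantities computed from it in the same way. Put $\zeta^2=\mathrm E[Y^4\mathbf 1\{|Y|>t\}]$, so that $\|Y-Y^\circ\|_2\le\zeta$. Below, $C_0$ denotes constants independent of $M$, $t$ and $A$.

Let $F_S=Q_S-Q_S^\circ$. Its $i$th term lies between $0$ and $h(Y_i)+h(Y_{N_S(i)})$, where $h(y)=4y^2\mathbf 1\{|y|>t\}$. Deleting point $i$ changes $F_S$ by at most $C_0$ times the sum of $h(Y_j)$ over points within two steps of $i$. The degree bound and the Efron–Stein inequality [21] give

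$$0\le\mathrm EF_S\le C_0M\zeta^2,\qquad\mathrm{Var}\,F_S\le C_0M\zeta^2.\tag{8}$$

Since $t$ is arbitrary, the first bound and Lemma 2(a) imply $\mathrm E\delta(S)\to R_S$.

Run the soft search with $q_S=Q_S^\circ+\mathrm EF_S$ and $\beta=A/\sqrt M$. For large $t$, Lemma 2(a) gives $\liminf\tau^\circ\ge(\mathrm Ev)^2/2$. In Lemma 4, $\nu\le C_0$ and $\mathrm EU^\circ_{\tilde S_k}\le\sqrt{K\nu M}$. Induction on $k$ gives $\limsup\sum_ka_k\le C_0/A$. Since $Q_S-q_S=F_S-\mathrm EF_S$, (4) and (8) yield

$$\limsup\mathrm P(\tilde\pi\ne\hat\pi)\le C_0(A^{-1}+A\zeta).$$

Moreover, $q_S/(2M)\to R_S$ in probability and $\beta M\to\infty$. With probability tending to one, every winner and rival therefore minimises $R$ on its shortlist. For two such subsets, (1) gives $m_S=m_T$, and so $\|m_S^\circ-m_T^\circ\|_2\le2\zeta$.

By (6) and Lemma 2(a), the right side of (7) is at most $C_0A\zeta+o(1)$. Lemma 6 gives

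$$\limsup\mathcal D\le C_0\big(A^{-1}+A\zeta+\sqrt{A\zeta}\big).$$

Let $t\to\infty$, and then $A\to\infty$. ∎

*Theorem 2:* For a regular problem, a search satisfying (1), and $|\psi_\pi|\le B$,

$$\mathcal D\le C\Big[B^2L\big(e+M^{-2/s}+\sqrt{L/M}\big)\Big]^{1/6},$$

where $C$ depends only on $s,r,\lambda,\Lambda$. In particular, if these and $B$ are fixed and $e=0$, then $\mathcal D\to0$ uniformly whenever

$$\log K=o(M^\alpha),\qquad\alpha=\min(1/3,\,2/s).\tag{9}$$

*Proof:* Let $x^2$ be the expression in square brackets. Assume $x\le1$ and $M\ge C$, as otherwise the claim is trivial. Put $A=x^{-1/3}$ and $\beta=A\sqrt{L/M}$. Since $B,L\ge1$, it follows that $\sqrt{L/M}\le x^2$ and $\beta\le1/A$.

Lemma 1 gives $\mathrm EU_{\tilde S_k}\le C\sqrt{ML}$. Lemmas 2(b) and 4 then give $\sum_ka_k\le C/A$. By (4), $\mathrm P(\tilde\pi\ne\hat\pi)\le C/A$.

Lemmas 1 and 2(b) also give

$$\mathrm E\max_S|\delta(S)-R_S|\le C\big(M^{-2/s}+\sqrt{L/M}\big).\tag{10}$$

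The distribution in a soft round has entropy at most $L$. The mean of $\delta$ under it therefore exceeds the minimum by at most $L/(2\beta M)\le\sqrt{L/M}$. So $\mathrm E[R_{\tilde S_k}-R_{\mathcal G_k}]$ obeys a bound of the form (10), as does the same quantity for the rival.

By (1), (6) and Jensen's inequality, $\mathrm E|\gamma(\tilde\pi,\tilde S_k,\tilde T_k)|\le Cx/\sqrt L$. Also $\beta\sqrt M=A\sqrt L$, $B\sqrt L\,\omega\le Cx$ and $BL/\sqrt M\le x^2$. Thus (7) is at most $C(Ax+A^2x^2)\le Cx^{2/3}$. Lemma 6 gives $\mathcal D\le Cx^{1/3}$. ∎

## IV. Practical Considerations

Condition (1) can be checked for the common search schemes.

- *Backward elimination* compares the current subset with subsets of it. The condition always holds with $e=0$.
- *Adding or removing one proposed variable at a time* compares nested pairs. Again it always holds with $e=0$.
- *Best-improvement forward* and *forward-backward* searches compare subsets which are not nested. For a fixed distribution, (1) holds with $e=0$ and some $\Lambda$ exactly when the minimisers of $R$ in each shortlist share one regression function.

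For fixed $d$, any strictly descending search ends within $2^d$ rounds, so Theorem 1 allows it to run to convergence. By (2), that theorem covers every statistic with an expansion $Z_\pi+o_P(1)$ for each fixed path. Conditions for such expansions of cross-validation errors are given in [26]. When $K$ grows, the expansion must be uniform, as it is in the following two cases.

*Corollary 1:* Consider regular problems and searches satisfying (1), with $s,r,\lambda,\Lambda$ fixed, $eL\to0$, and (9). Then $\mathcal D\to0$ for each of the following statistics on the selected variables.

(a) The error of a least squares coefficient, fitted with an intercept, divided by its sandwich standard error. The target is the coefficient of the best linear predictor on those variables.

(b) The leave-one-out error of kernel ridge regression minus the generalisation error of the fitted model, divided by the usual standard error of the mean squared leave-one-out residual. Here the kernels are continuous and bounded by one, and the mean squared error is penalised by a fixed multiple $\kappa>0$ of the squared norm. The squared residuals of the population fits are assumed to have variances bounded away from zero.

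*Proof:* Both fits have the form $\hat g=(\hat\Sigma+\kappa)^{-1}\hat c$. Here $\hat\Sigma$ and $\hat c$ are the sample means of $\phi\otimes\phi$ and $Y\phi$, for a bounded feature vector $\phi=\phi(X^S)$. In (a), $\kappa=0$, and the density bound makes $\Sigma$ uniformly invertible.

By McDiarmid's inequality, these means are within $O_P(\sqrt{L/M})$ of their expectations in Hilbert norm, uniformly in $S$. The same is therefore true of $\hat g$ and the population fit $g$.

In (a), it follows that $\hat g-g$ is the sample mean of $\Sigma^{-1}\phi\,(Y-g(X^S))$, up to $O_P(L/M)$. The coordinates of this function are bounded. Their variances are bounded below because $v\ge1/\lambda$.

In (b), deleting a point moves $\hat g$ by $O(1/M)$. So the leave-one-out and training errors differ by $O(1/M)$. The loss is quadratic, so the gap between training and generalisation error changes by $O_P(L/M)$ when $\hat g$ is replaced by $g$. What remains is the centred sample mean of $(Y-g(X^S))^2$.

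The same concentration bounds make the variance estimates uniformly consistent. Whenever $L=o(\sqrt M)$, each statistic thus equals $(Z_{\hat\pi}+o_P(1))(1+o_P(1))$, with bounded influence functions. Theorem 2 and (2) complete the proof. ∎

Part (b) supports the assessment of Delta test selections in [1], for an LS-SVM with fixed hyper-parameters and no offset. It makes no claim about the other criteria compared there.

## V. Synthetic Examples

### A. Sharpness of the Threshold

The first example has many equally good proxies for one weak variable. The Delta test then favours a proxy which happens to be correlated with the noise.

*Theorem 3:* Fix $s\ge1$ and suppose that $\liminf M^{-\alpha}\log K>0$. There are regular problems, with fixed $\lambda$ and a sufficient candidate, in which exhaustive search gives $\liminf\mathcal D>0$ for a least squares coefficient. If $M^{-\alpha}\log K\to\infty$, the coverage of its usual interval tends to zero.

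*Proof:* By using fewer candidates, assume $L\le M^\alpha\log M$. Put $\theta^2=c_0M^{-\alpha}$, with a small constant $c_0$ to be chosen.

Let $X^{(0)}$ be uniform on $[-1,1]$. Given it, let $X^{(1)},\dots,X^{(K-1)}$ be independent with density $\frac12(1+xX^{(0)}/2)$ on $[-1,1]$. Each is marginally uniform, and $\mathrm E[X^{(0)}\mid X^{(j)}]=X^{(j)}/6$. With an independent random sign $\varepsilon$, let

$$Y=V+\theta X^{(0)}+\varepsilon .$$

For $s\le6$, take $V=0$ and $S_j=\{j\}$. For $s\ge7$, add $s-1$ independent uniform inputs, the first being $V$. Then $S_0$ consists of $X^{(0)}$ and all of these, while $S_j$ consists of $X^{(j)}$ and $V$ for $j\ge1$.

The problem is regular and $S_0$ is sufficient. In $S_j$, the coefficient of $X^{(j)}$ is reported. From now on $j,k\ge1$, and $\hat\jmath$ minimises $Q_j$ among these candidates.

*Step 1: the largest noise term.* Apply Lemma 4 to these candidates, with output $\varepsilon$ and $\beta=c\sqrt{L/M}$. Their criteria are then $2M-2U_j$. By Lemma 1, $\max_j|U_j|\le C\sqrt{ML}$ with probability at least $1/2$. On that event all weights are at most $e^{4cCL}/(K-1)\le1/2$, provided $c$ is small and $M$ is large.

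So $a_1\ge1/4$, and Lemma 4 gives $\mathrm E\max_jU_j\ge c\sqrt{ML}$. The variance of this maximum is $O(M)$ and $L\to\infty$. Hence $\max_jU_j\ge2c_1\sqrt{ML}$ with probability tending to one, where $c_1>0$ does not depend on $c_0$.

*Step 2: the winner.* Adding $\theta X^{(0)}$ to the output changes each criterion by a local sum of size $C\theta$. Its mean $G$ is the same for all $j$, and lies in $[0,4\theta^2M]$.

Adding $V$ changes the criterion by $O(\sqrt M)$, by the Cauchy–Schwarz inequality. Indeed, squared nearest neighbour distances in a square have a bounded sum, since the discs with half those radii are disjoint. By Lemma 1, uniformly in $j$,

$$Q_j=2M+G-2U_j+o_P(\sqrt{ML}).$$

Therefore, with probability tending to one,

$$U_{\hat\jmath}\ge c_1\sqrt{ML},\qquad Q_{\hat\jmath}\le2M+4c_0M^{1-\alpha}-c_1\sqrt{ML}.\tag{11}$$

On the other hand, $Q_0=\mathrm EQ_0+O_P(\sqrt M)$ and $\mathrm EQ_0\ge2M$. For $s\le6$, $M^{1-\alpha}=O(\sqrt{ML})$. For $s\ge7$, symmetry of the coordinates gives

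$$\mathrm EQ_0-2M\ge\frac{(1-\theta)^2M}{s}\,\mathrm E\big|X_1^{S_0}-X^{S_0}_{N_{S_0}(1)}\big|^2\ge cM^{1-2/s}.$$

The last bound holds because the distance is below $t$ with probability at most $CMt^s$. In both cases, a small $c_0$ makes $S_{\hat\jmath}$ the overall winner with probability tending to one.

*Step 3: the bias.* Run the soft search among $j\ge1$ with $\beta=\sqrt{L/M}\log M$. Call its winner $\tilde\jmath$ and its rival $\tilde k$. By Lemmas 1 and 4 and by (4), $\mathrm P(\tilde\jmath\ne\hat\jmath)\to0$.

The residual is $\rho_j=\varepsilon+\theta(X^{(0)}-X^{(j)}/6)$. The influence function is $\psi_j=X^{(j)}\rho_j/\|X^{(j)}\rho_j\|_2$. For $j\ne k$, $\mathrm E[X^{(j)}X^{(k)}]=1/108$, and so

$$\mathrm E[\psi_j(\rho_k^2-\rho_j^2)]=\frac{\theta}{\sqrt3}\Big(\frac13-\frac1{108}\Big)+O(\theta^2)\ge c\theta .$$

Let $g\ge0$ be a compactly supported test function. Put $Z=Z_{\tilde\jmath}$ and $b=\mathrm E[g(Z)\mathbf 1\{\tilde\jmath\ne\tilde k\}]$. These candidates have at most two variables, so $\omega\le CM^{-1/2}$. Lemma 5 gives

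$$\mathrm E[Zg(Z)-g'(Z)]\ge c\beta\sqrt M\,\theta\,b-o(1).\tag{12}$$

Next apply (5) as in Lemma 4, with $u_j=\varepsilon_i\varepsilon_{N_{S_j}(i)}g(Z_j)$. The expectation of $\sum_ju_jw_j(Q^{[i]})$ is $O(M^{-1/2})$, since it vanishes when $Z_j$ is replaced by $Z_j^{-i}$. Summing over $i$ gives

$$\mathrm E[U_{\tilde\jmath}\,g(Z)]\le C\beta Mb+C\beta^2M+C\sqrt M=C\beta Mb+o(\sqrt{ML}).$$

By (11) and $\mathrm E\max_jU_j^2\le CML$, the left side is at least $\sqrt{ML}\,(c_1\mathrm Eg(Z)-o(1))$. Substituting in (12),

$$\mathrm E[Zg(Z)-g'(Z)]\ge c\,\theta\sqrt L\,\big(\mathrm Eg(Z)-o(1)\big)-o(1).$$

Here $\theta\sqrt L$ is bounded away from zero. A standard normal limit along a subsequence would make the left side vanish and keep $\mathrm Eg(Z)$ positive, which is impossible. Thus $\liminf\mathcal D>0$.

If $\theta\sqrt L\to\infty$, boundedness of the left side forces $\mathrm Eg(Z)\to0$ for every such $g$. Then $|Z|\to\infty$ in probability. As $L=o(\sqrt M)$, the expansion in Corollary 1 transfers this to the studentised coefficient. ∎

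### B. On Other Selection Rules

The *regret* of a rule selecting $\hat S$ is $\mathrm E[R_{\hat S}-R_{\mathcal F}]$. By (10), the Delta test has regret $O(\sqrt{L/M})$ for regular problems with single-variable candidates. The next result shows that small regret forces distortion. Its proof uses the fact that selection does not alter a posterior distribution [27], with Beta priors as in the lower bounds of [28].

*Theorem 4:* Let $0<\theta\le1/\log M$, $K\to\infty$ and $L/(\theta\sqrt M)\to\infty$. Consider regular problems with $\lambda=2$, single-variable candidates and $\mathrm Ef^2\le2\theta^2$. Suppose that a possibly randomised rule has regret $o(\theta^2)$ uniformly over them. Then $|Z_{\hat S}|\to\infty$ in probability for some sequence of these problems, with influence functions bounded by 2.

*Proof:* Let $D=\min(\lfloor\log_2K\rfloor,M)$. Let $W$ be uniform on $\{\pm1,\dots,\pm D\}$. It is recorded as an input, but is not a candidate. Extend vectors in $\mathbb R^D$ to negative indices by $u_{-w}=-u_w$.

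Let $Y=\pm1$ with $\mathrm E[Y\mid W]=f_W$. Given $(W,Y)$, let the candidate variables $X^{(u)}$, $u\in\{\pm1\}^D$, be independent with densities $\frac12(1+u_Wx/2)$ on $[-1,1]$. Each is marginally uniform. With $t_u=D^{-1}\sum_{w=1}^Du_wf_w$,

$$m_u(x)=t_ux/2,\qquad R_u=1-t_u^2/12 .$$

Draw $f_1,\dots,f_D$ independently with density proportional to $(1-z^2)^{a-1}$ on $[-1,1]$, where $2a+1=\theta^{-2}$. Then $\mathrm Ef_w^2=\theta^2$ and $\mathrm Ef_w^4\le3\theta^4$, so $\mathrm E|f_w|\ge\theta/\sqrt3$. Comparing the density at $1/2$ and $1/4$ gives $\mathrm P(|f_w|>1/2)\le2(4/5)^{a-1}$. With probability tending to one,

$$\max_w|f_w|\le\tfrac12,\qquad D^{-1}\sum_wf_w^2\le2\theta^2,\qquad\max_u|t_u|\ge\theta/2 .$$

On this event the problem is in the stated class. The regret bound implies that the chosen $\hat u$ has $|t_{\hat u}|\ge\theta/3$ with probability tending to one.

Let $n_w$ count the observations with $|W_i|=w$, and let $y_w$ be the sum of $\mathrm{sign}(W_i)Y_i$ over them. Given the data and $\hat u$, the $f_w$ are independent. Their means are $y_w/(n_w+2a)$, and their variances are at most $1/(n_w+2a+1)$. Thus $t_{\hat u}$ has posterior variance at most $\theta^2/D$. Its posterior mean $\hat t$ therefore satisfies $|\hat t|\ge\theta/4$ with probability tending to one.

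Take $\psi_u=u_W(Y-f_W)/\sigma$, where $\sigma^2=1-D^{-1}\sum_wf_w^2$. On the event above, $|\psi_u|\le2$. The variable

$$\sigma Z_{\hat u}=M^{-1/2}\sum_w\hat u_w(y_w-n_wf_w)$$

has posterior mean $2aD\hat t/\sqrt M$ and posterior variance at most one. Hence $|Z_{\hat u}|\ge D/(8\theta\sqrt M)-O_P(1)$, which tends to infinity. Averaging over the prior gives a deterministic sequence of problems in the class with the same property. ∎

These problems satisfy (1) with $e=8\theta^2$. For a direct comparison, take $L\asymp M^b$ and $\theta^2=\sqrt{L/M}\log M$. If $b<1/3$, the Delta test is valid on the whole class by Theorem 2. If $1/3<b<1$, no rule with regret $O(\sqrt{L/M})$ is valid on it.

## VI. Conclusions and Discussion

Eirola et al. [1] argue that the bias of the Delta test is useful, because it penalises unnecessary variables. The results here give a use for its excess variance. It acts as the randomisation which other procedures add deliberately. Under the stated assumptions, the whole sample can therefore serve for both selection and inference. For regular problems with a sufficient candidate, (9) is the exact range in which this holds uniformly.

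The guarantees concern parameters of the selected model, and do not assert that the smallest sufficient subset is found. They do not cover the minimised Delta value itself. The uniform bound needs bounded outputs, subset sizes and numbers of rounds, and its constants are too large to be a numerical guide. Its exponent $1/6$ is not claimed to be optimal. Dependent observations, inputs without a density, and searches whose length grows with the sample remain to be studied.
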